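\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\eps}{\varepsilon}

\title{Learning Pure Quantum States with Logarithmic Regret:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lumbreras and Tomamichel
[arXiv:2605.09019] that a pure state in any dimension $d$ can be learned from
two-outcome rank-one measurements with polylogarithmic regret. Our algorithm is
a power iteration: it averages unbiased estimates of the density matrix applied
to the current guess, normalizes, and repeats with twice as many samples. Before
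each iteration it tests the guess on one copy and, if the test fails, replaces
it by a random vector. The test makes the expected infidelity contract from
every starting point, so no warm-up and no concentration inequality is needed.
Without knowing the number of copies $T$, the algorithm has expected regret
$\mathcal O(d^2\log T)$ and expected infidelity $\mathcal O(d^2/t)$ at every
time $t$. These bounds imply the original ones, $\mathcal O(d^3\log^2T)$ and
$\mathcal O(d^3\log(T)/t)$.
\end{abstract}

\section{Introduction}

A tomography experiment is normally judged by the estimate it delivers at the
end. The pure-state multi-armed quantum bandit (PSMAQB)~\cite{LHT22,LTT24} also
charges for each measurement made on the way. Copies of an unknown pure state
$\rho$ on $\mathbb C^d$ arrive one at a time, and copy $t$ is measured with
$\{A_t,\mathbb I-A_t\}$ for a rank-one projector $A_t$ of the learner's choice.
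The total charge is the regret
\begin{equation}\label{eq:regret}
  \Regret(T):=\sum_{t=1}^T\bigl(1-\Tr(\rho A_t)\bigr).
\end{equation}

Polylogarithmic regret was first achieved for qubits~\cite{LTT24}, building on
linear bandits with vanishing noise~\cite{LT24}. Lumbreras and
Tomamichel~\cite[Theorem~14]{LT26} then obtained, in every dimension, expected
regret $\mathcal O(d^3\log^2T)$ together with online estimates of expected
infidelity $\mathcal O(\min\{1,d^3\log(T)/t\})$. Their proof confines the
estimate to a neighbourhood of $\rho$ with high probability. This takes an
external tomography routine as a warm-up, weighted least squares in tangent
spaces, a median-of-means estimator, a Lipschitz bound for the update, and
control of a regularization bias across epochs.

More recently, Senge's report on the LAIF project~\cite[Section~10.30.23]{LAIF}
announced that the optimal regret is $\Theta(d^2\log T)$ in a regime with
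$T\ge d^3$. We therefore claim no priority for this rate. The proofs for that
report are kept in a separate repository, which we have not examined, so we
cannot compare our argument with them.

Our contribution is a proof that never has to confine the estimate. It rests on
one mean and variance computation and a linear recursion for the expected
infidelity, and it uses no result from the works above.

\medskip\noindent\textbf{Main result (informal theorem).}
In each dimension $d\ge2$ there is one protocol which, for every pure state
$\rho$, all $T\ge2$ and all $t\ge1$, satisfies
\[
  \E[\Regret(T)]=\mathcal O(d^2\log T),
  \qquad
  \E[1-F(\rho,\widehat\rho_t)]=\mathcal O(d^2/t),
\]
where $\widehat\rho_t$ is its estimate at round $t$ and $F$ is the fidelity.

\medskip\noindent\textbf{Protocol overview.}
Since $\rho$ has rank one, $\rho b$ is a multiple of the unknown state vector
for every unit vector $b$. In each epoch we fix a base vector $b$, estimate
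$\rho b$ by measuring $b$ and random perturbations of it, and normalize. The
one difficulty is that $\|\rho b\|^2$ equals the fidelity $f$ of $b$, so
normalizing multiplies the squared error by $1/f$, which is unbounded. To remove
this factor we measure the current guess once and accept it as the base vector
only if the outcome is $1$. This happens with probability exactly $f$, and the
two factors cancel. Otherwise we use a random base vector, which is good enough
because the probability of rejection is the current infidelity.

Several ingredients are borrowed. Geometrically growing epochs with a frozen
base state, and perturbations that shrink with the error so that the shot noise
shrinks too, come from~\cite{LT26} and its predecessors. The noisy power
method~\cite{HP14} was applied to bandits with quadratic rewards by Huang et
al.~\cite{Huang21}. There, as in bandit phase retrieval~\cite{LH21}, the noise
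does not vanish and the regret grows like $\sqrt T$. Our estimator is a variant
of the random-direction gradient estimators of~\cite{FKM05,ADX10}, and related
perturbations drive self-guided tomography~\cite{Ferrie14}. What we add is the
one-copy test, in the spirit of rejection sampling, and a variance bound suited
to it.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:estimator} analyzes one
power step. Section~\ref{sec:algorithm} states the algorithm and proves the main
theorem, and Section~\ref{sec:discussion} closes with open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and conventions}

Let $d\ge2$ and $k:=d-1$. Vectors are columns in $\mathbb C^d$ and $\|\cdot\|$
is the Euclidean norm. The unknown state is $\rho=\psi\psi^\dagger$ with
$\|\psi\|=1$. For a unit vector $c$, its fidelity and infidelity are
\[
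  f(c):=F(\rho,cc^\dagger)=c^\dagger\rho c=\|\rho c\|^2,
  \qquad
  \eps(c):=1-f(c).
\]
A random unit vector in a subspace is \emph{uniform} if its law is invariant
under the unitaries of that subspace. For a uniform unit vector
$w\in\mathbb C^d$ we have the standard formula
\begin{equation}\label{eq:haar}
  \Pr[f(w)<x]=1-(1-x)^k\le kx,\qquad 0\le x\le1.
\end{equation}
Indeed, $w$ is a normalized complex Gaussian vector, so $f(w)$ is distributed as
$E_1/(E_1+\dots+E_d)$ with independent standard exponential variables $E_j$.
This is the $\mathrm{Beta}(1,k)$ law.

\subsection{Problem setting and objective}

To \emph{measure} a unit vector $c$ means to spend one round applying
$\{cc^\dagger,\mathbb I-cc^\dagger\}$ to a fresh copy of $\rho$. Given the past,
the outcome is $1$ with probability $f(c)$ and $0$ otherwise, and the round adds
$\eps(c)$ to the regret~\eqref{eq:regret}. As in~\cite{LT26}, the learner may
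choose $c$ using earlier outcomes and its own randomness, and expectations are
taken over both. It must keep the regret small while maintaining an accurate
pure-state estimate $\widehat\rho_t$.

\section{Linear Estimator for One Power Step}\label{sec:estimator}

Fix a unit vector $b$ and a number $r\in(0,\frac12]$. A \emph{trial at $(b,r)$}
takes two rounds. Draw a uniform unit vector $u$ in the $k$-dimensional complex
subspace orthogonal to $b$, and form the unit vector
\[
  a:=\sqrt{1-r}\,b+\sqrt r\,u.
\]
Measure $a$ with outcome $X$, measure $b$ with outcome $Y$, and return
\begin{equation}\label{eq:g}
  g:=Y\,b+\frac{k\,(X-Y)}{\sqrt{r(1-r)}}\,u.
\end{equation}
The large second term is present only when the outcomes disagree. For small $r$
this is rare both when $b$ is close to $\psi$ and when it is nearly orthogonal
to $\psi$. The next lemma covers both cases.

\begin{lemma}\label{lem:trial}
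Write $f=f(b)$ and $\eps=\eps(b)$. A trial at $(b,r)$ satisfies
\[
  \E[\eps(a)]\le\eps+r,
  \qquad
  \E[g]=\rho b,
  \qquad
  \E\|g-\rho b\|^2\le\frac{2k^2}{r}\Bigl(f\,(2\eps+r)+\frac{r\eps}{k}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Q=\mathbb I-bb^\dagger$. By invariance, $\E[u]=0$ and
$\E[uu^\dagger]=Q/k$. Born's rule gives
\begin{equation}\label{eq:born}
  \E[X\mid u]=f(a)=(1-r)f+r\,u^\dagger\rho u
  +\sqrt{r(1-r)}\,\bigl(u^\dagger\rho b+b^\dagger\rho u\bigr).
\end{equation}
Since $\Tr(\rho Q)=\eps$, averaging over $u$ yields
$p:=\E[X]=(1-r)f+r\eps/k$. Hence
\begin{equation}\label{eq:p}
  \E[\eps(a)]=1-p\le\eps+r,
  \qquad
  p\le f+r/k.
\end{equation}

For the mean, multiply~\eqref{eq:born} by $u$. The substitution $u\mapsto iu$
preserves the law of $u$ and multiplies the four resulting terms by
$i,i,1,-1$. Only the third can have nonzero mean, so
$\E[Xu]=\sqrt{r(1-r)}\,Q\rho b/k$. The outcome $Y$ is independent of $(u,X)$,
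so $\E[Yu]=0$. Therefore
\[
  \E[g]=fb+Q\rho b=bb^\dagger\rho b+Q\rho b=\rho b.
\]

For the variance, the two terms of~\eqref{eq:g} are orthogonal and
$\E[Y^2]=f=\|\rho b\|^2$. Thus
\[
  \E\|g-\rho b\|^2=\E\|g\|^2-f=\frac{k^2}{r(1-r)}\Pr[X\ne Y].
\]
The claim follows because $1-r\ge\frac12$ and, by~\eqref{eq:p},
\[
  \Pr[X\ne Y]=f(1-p)+\eps p\le f\,(2\eps+r)+r\eps/k.\qedhere
\]
\end{proof}

Suppose that $n:=64k^2/r$ is an integer. A \emph{power step at $(b,r)$} runs $n$
independent trials at $(b,r)$, computes the average $v$ of the returned vectors,
and outputs $c':=v/\|v\|$. If $v=0$, it outputs $c':=b$.

\begin{lemma}\label{lem:step}
If $f(b)>0$, the output of a power step at $(b,r)$ satisfies
\begin{equation}\label{eq:step}
  \E[\eps(c')]\le\frac1{32}\Bigl(2\eps(b)+r+\frac{r\,\eps(b)}{k\,f(b)}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projector onto the orthogonal complement of $c'$. Then
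$\Pi v=0$ and $\|\Pi\psi\|^2=\eps(c')$. Since $\rho b=(\psi^\dagger b)\psi$,
\[
  f(b)\,\eps(c')=\|\Pi\rho b\|^2=\|\Pi(\rho b-v)\|^2\le\|v-\rho b\|^2.
\]
The trials are independent and unbiased, so the right side has expectation
$\E\|g-\rho b\|^2/n$. Insert the bound of Lemma~\ref{lem:trial} and divide by
$f(b)$.
\end{proof}

\section{Qudit algorithm}\label{sec:algorithm}

Algorithm~\ref{alg} alternates a one-copy test with a power step. Epoch $m$ uses
\[
  r_m:=2^{-m},
  \qquad
  n_m:=64k^2/r_m,
\]
and lasts exactly $2n_m+1$ rounds. The algorithm can be stopped after any round.

\begin{algorithm}[ht]
\caption{Power iteration with a one-copy test}\label{alg}
\DontPrintSemicolon
Let $c_1$ be any unit vector in $\mathbb C^d$\;
\For{$m=1,2,\dots$}{
  Report $\widehat\rho_t=c_mc_m^\dagger$ in every round $t$ of this epoch\;
  Measure $c_m$ once\;
  \eIf{the outcome is $1$}{
    $b_m\gets c_m$\;
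  }{
    $b_m\gets$ a fresh uniform unit vector in $\mathbb C^d$\;
  }
  $c_{m+1}\gets$ the output of a power step at $(b_m,r_m)$\;
}
\end{algorithm}

\subsection{Contraction across epochs}

The following recursion makes no assumption on $c_m$, which may even be
orthogonal to $\psi$. For this reason there is no success event to track.

\begin{proposition}\label{prop:contraction}
For every $m\ge1$,
\begin{equation}\label{eq:recursion}
  \E[\eps(c_{m+1})\mid c_m]\le\frac{14\,\eps(c_m)+r_m}{32}.
\end{equation}
Consequently, $\E[\eps(c_m)]\le2r_m$ for every $m\ge1$.
\end{proposition}

\begin{proof}
Condition on $c_m$ and write $f=f(c_m)$, $\eps=\eps(c_m)$ and $r=r_m$. The power
step uses fresh copies and fresh randomness, so Lemma~\ref{lem:step} applies
conditionally on the test outcome and on $b_m$.

The test accepts with probability $f$. By~\eqref{eq:step}, this case contributes
at most
\[
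  f\cdot\frac1{32}\Bigl(2\eps+r+\frac{r\eps}{kf}\Bigr)\le\frac{3\eps+r}{32}
\]
to the left side of~\eqref{eq:recursion}. If $f=0$, it contributes nothing.

The test rejects with probability $\eps$, and then $b_m$ is uniform.
By~\eqref{eq:haar}, we then have $kf(b_m)<\frac18$ with probability at most
$\frac18$, in which case we use $\eps(c_{m+1})\le1$. For all other $b_m$ the
right side of~\eqref{eq:step} is at most $(2+r+8r)/32\le7/32$. Rejection thus
contributes at most $\eps\,(\frac18+\frac7{32})=11\eps/32$. Adding the two
contributions proves~\eqref{eq:recursion}.

Finally, $\eps(c_1)\le1=2r_1$. If $\E[\eps(c_m)]\le2r_m$,
then~\eqref{eq:recursion} gives
$\E[\eps(c_{m+1})]\le29r_m/32\le2r_{m+1}$.
\end{proof}

\subsection{Regret analysis}

It remains to add up the epochs. Their lengths double while the bound on the
regret per round halves, so each one costs $\mathcal O(d^2)$.

\begin{theorem}\label{thm:main}
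Let $d\ge2$ and let $\rho$ be any pure state on $\mathbb C^d$. For all integers
$T,t\ge1$, Algorithm~\ref{alg} satisfies
\begin{align}
  \E[\Regret(T)]&\le577\,(d-1)^2\log_2\Bigl(2+\frac{T}{(d-1)^2}\Bigr),
  \label{eq:main-regret}\\
  \E[1-F(\rho,\widehat\rho_t)]&\le\min\Bigl\{1,\frac{516\,(d-1)^2}{t}\Bigr\}.
  \label{eq:main-infidelity}
\end{align}
In particular, for $T\ge2$ and $t\le T$ these quantities are
$\mathcal O(d^3\log^2T)$ and $\mathcal O(\min\{1,d^3\log(T)/t\})$, which are the
guarantees of~\cite[Theorem~14]{LT26}.
\end{theorem}

\begin{proof}
The length of epoch $j$ is deterministic and lies between $128k^22^j$ and
$129k^22^j$. Summing over $j<m$ and over $j\le m$, every round $t$ of epoch $m$
satisfies
\begin{equation}\label{eq:time}
  128k^2(2^m-2)<t\le258k^22^m.
\end{equation}
For such $t$, Proposition~\ref{prop:contraction} gives
$\E[1-F(\rho,\widehat\rho_t)]\le2^{1-m}\le516k^2/t$. Infidelity never exceeds
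$1$, so~\eqref{eq:main-infidelity} follows.

Given $c_m$, the test rejects with probability $\eps(c_m)$, and otherwise
$b_m=c_m$. Hence
\[
  \E[\eps(b_m)]\le2\,\E[\eps(c_m)]\le4r_m.
\]
By the first bound of Lemma~\ref{lem:trial}, each trial of epoch $m$ has
expected regret at most $2\,\E[\eps(b_m)]+r_m\le9r_m$. Including the test, the
epoch has expected regret at most
\[
  1+9r_mn_m=1+576k^2\le577k^2.
\]
Regret terms are nonnegative, so this bound also holds for an unfinished epoch.
By~\eqref{eq:time}, the first $T$ rounds meet at most $\log_2(2+T/k^2)$ epochs,
which proves~\eqref{eq:main-regret}.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

Low expected regret does not require preventing bad estimates. It is enough to
recover from them, and one test per epoch achieves this. The resulting protocol
stores a constant number of vectors in $\mathbb C^d$ and adapts its measurements
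only twice per epoch. We have not optimized the constants.

Theorem~\ref{thm:main}, like~\cite[Theorem~14]{LT26}, is a statement about
expectations. The proof in~\cite{LT26} also controls the regret on an event of
probability at least $1-1/T$, and ours does not: a rejection in a late epoch is
unlikely but expensive. It would be interesting to find an equally short
argument with good tail bounds.

A second question concerns mixed states. We used purity twice: it makes $\rho b$
parallel to the optimal direction, and it makes the shot noise vanish there. We
leave open how the regret of such a power iteration degrades when the state is
only close to pure.

\end{document}
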